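# Exponentially Many Kinks in the τ-λ Curve of Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ciak, Shafei and Steidl proved that, for a class of convex restoration models, the radius τ of the constrained problem and the weight λ of the penalized problem are linked by a continuous, decreasing bijection $g$. We determine how far this regularity can be improved for denoising with the discrete isotropic total variation, where the data term is the squared Euclidean norm or the I-divergence. For an image with $n$ pixels, $g$ is analytic outside of $2^{O(n)}$ points. We show that this bound is sharp up to the constant in the exponent. There are $2\times N$ images for which $g$ fails to be differentiable at $2^{N-3}-1$ or more points. On square grids, exponentially many kinks can even be large: for an absolute constant $c_0>0$ and $2\le R\le c_0\sqrt N$, some $N\times N$ image produces at least $2^{c_0N^2/R^2}$ points where the slope of $g$ is multiplied by at least $R$, and as many where it is divided by at least $R$. The examples use the standard unweighted gradient. Their gray values are real numbers of unrestricted precision.

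## 1 Introduction

An image $b\in\mathbb R^{M,N}$ with $n=MN$ pixels can be denoised by solving either of the problems

$$(P_{1,\tau})\qquad \operatorname*{argmin}_x\{\Phi(x)\ \text{ subject to }\ TV(x)\le\tau\},$$

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_x\{\Phi(x)+\lambda\,TV(x)\}.$$

Here $TV$ is the discrete isotropic total variation

$$TV(x):=\sum_{c}|\nabla_c x|,\qquad \nabla_{(i,j)}x:=(x_{i,j+1}-x_{i,j},\ x_{i+1,j}-x_{i,j}).$$

The norm $|\cdot|$ is Euclidean, and differences which leave the grid are set to zero. We treat two data terms. The *Gaussian* one is $\Phi(x)=\frac12\|x-b\|^2$ and gives the model of Rudin, Osher and Fatemi [12]. The *Poisson* one is the I-divergence $I(b,x)=\sum_i(b_i\log\frac{b_i}{x_i}-b_i+x_i)$, where $b>0$ and $x>0$.

Let $b$ be non-constant and let $x_\lambda$ solve $(P_{2,\lambda})$. By Ciak, Shafei and Steidl [5, Lemma 3.5, Theorem 3.6, Corollary 3.7], there is a continuous, strictly decreasing bijection $g:(0,\tau_{\max})\to(0,\lambda_{\max})$ such that, on these intervals, the two problems have the same solution exactly if $\lambda=g(\tau)$. Its inverse is

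$$f(\lambda)=TV(x_\lambda),$$

and $x_\lambda$ is constant for $\lambda\ge\lambda_{\max}$. A scalar example with a specially designed data term [5, Remark 3.8] has one kink and is not convex. This leaves open how irregular $g$ can be in the imaging models themselves.

Suppose that $g$ has finite, negative one-sided derivatives at $\tau$, and let $R>1$. We call $\tau$ a *concave $R$-kink* if $g'(\tau+)/g'(\tau-)\ge R$, and a *convex $R$-kink* if this ratio is at most $1/R$. Note that the ratio equals $f'(\lambda+)/f'(\lambda-)$ for $\lambda=g(\tau)$. For both data terms we prove the following.

- **(R1)** The function $g$ is analytic outside of $2^{O(n)}$ points.
- **(R2)** For every $N\ge4$, some $2\times N$ image gives at least $2^{N-3}-1$ points where $g$ is not differentiable.
- **(R3)** For $2\le R\le c_0\sqrt N$, some $N\times N$ image gives at least $2^{c_0N^2/R^2}$ convex $R$-kinks and as many concave ones.

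Earlier lower bounds count the pieces of the solution path. Exponential examples were found by Gärtner, Jaggi and Maria [9] for support vector machines and by Mairal and Yu [11] for the LASSO. Both constructions design the matrix of the problem, whereas our operator $\nabla$ is fixed and only $b$ can be chosen. For Gaussian data with one row, neighbors which have merged never split again [7], so $g$ has at most $N-2$ kinks. With freely chosen weights on the differences, the one-dimensional path has $\Theta(N^2)$ pieces in the worst case [3]. We know of no published superpolynomial lower bound for total variation denoising on the pixel grid. The curve itself is studied for general norms in [6], under the name Pareto sub-frontier, and for the constrained LASSO in [13].

Three ideas are borrowed. The passage to a projection onto a critical cone is standard in sensitivity analysis [4]. Kyng and Zhang [10] encoded general linear systems in the matrices that arise from isotropic total variation. Repeated folding by sparse linear inequalities is familiar from [2] and from deformed cubes, see [8]. Our task is to realize such a folding on the grid, to drive it by the single parameter λ, and to show that it produces true kinks of the nonlinear problem.

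Section 2 contains the upper bound (R1). In Section 3 we relate denoising of certain high-contrast images to a polyhedral limit problem. This is applied in Section 4 to prove (R2) and (R3). Section 5 concludes, and the pixel layout needed for (R3) is given in the appendix.

## 2 Piecewise Analyticity

We use the following special case of effective quantifier elimination [1, Theorem 14.16]. Take a real polynomial of degree at most six in $m+2$ variables and project its zero set onto two coordinates. The result is a Boolean combination of sign conditions on $2^{O(m)}$ polynomials of degree $2^{O(m)}$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for both data terms and every non-constant image with $n$ pixels, each of $f$ and $g$ is analytic outside of at most $2^{Cn}$ points.*

*Proof.* 1. The conditions $p_c\in\partial|\cdot|(\nabla_cx)$, $\tau=TV(x)$ and $\lambda>0$ hold if and only if there are real numbers $t_c,r_c,z$ with

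$$\nabla_cx=t_c^2p_c,\quad |p_c|^2+r_c^2=1,\quad t_cr_c=0,\quad \tau=\sum_c t_c^2,\quad \lambda z^2=1.$$

In the Gaussian case, optimality reads $x-b+\lambda\nabla^*p=0$. In the Poisson case it reads $x_i-b_i+\lambda x_i(\nabla^*p)_i=0$ together with $x_iz_i^2=1$ for some $z_i$. Summing the squares of all equations, we see that $\Gamma:=\{(\lambda,TV(x_\lambda)):\lambda>0\}$ is a projection of the above kind with $m=O(n)$.

2. Since $\Gamma$ has no interior points, it lies in the zero set of a nonzero, squarefree polynomial $\chi(\lambda,\tau)$ of degree $2^{O(n)}$. Remove the factors which depend only on λ. By continuity we still have $\chi(\lambda,f(\lambda))=0$. The resultant of $\chi$ and $\partial_\tau\chi$ with respect to τ is a nonzero polynomial in λ of degree at most $2(\deg\chi)^2$. Away from its zeros, $f$ is analytic by the implicit function theorem. For $g$ we exchange the two variables. □

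## 3 Templates and Their Limit Problems

The *cell* $c=(i,j)$ consists of the pixel $(i,j)$ and its right and lower neighbors, as far as they exist. We consider the slightly more general regularizer

$$J(x):=\langle a,x\rangle+\sum_{c\in\mathcal C}|\nabla_cx|,$$

where $a$ is an image and $\mathcal C$ is a set of cells. Vector fields are understood to vanish outside of $\mathcal C$.

Given an image $W$, we call $c\in\mathcal C$ *steep* if $\nabla_cW\ne0$ and *flat* otherwise. A *template* consists of $W$, a set $\mathcal H$ of flat cells called *hinges*, and a unit vector $q_c\in\mathbb R^2$ for each hinge. The other flat cells are *rigid*. We put $q_c:=\nabla_cW/|\nabla_cW|$ on steep cells and $q_c:=0$ on rigid cells, and define

$$
\begin{aligned}
w&:=a+\nabla^*q\in\partial J(W),\\
\mathcal B&:=\{u:\nabla_cu=0\text{ for all rigid }c\},\\
K&:=\{u\in\mathcal B:\nabla_cu\in\mathbb R_+q_c\text{ for all }c\in\mathcal H\},\\
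V_A&:=\{u\in\mathcal B:\nabla_cu\in\mathbb Rq_c\text{ for }c\in\mathcal H,\ \nabla_cu=0\text{ for }c\in A\},\qquad A\subseteq\mathcal H .
\end{aligned}
$$

For $u\in K$, let $A(u):=\{c\in\mathcal H:\nabla_cu=0\}$ be the set of *closed* hinges. We require of a template that $A(\bar u)=\emptyset$ for some $\bar u\in K$. A point $u\in K$ is *regular* if the functionals

$$\langle q_c^\perp,\nabla_c\,\cdot\,\rangle,\ c\in\mathcal H,\qquad \langle q_c,\nabla_c\,\cdot\,\rangle,\ c\in A(u),$$

are linearly independent on $\mathcal B$. Here $\perp$ denotes rotation by a right angle.

Fix a further image β. The *limit problem* is the orthogonal projection

$$u(s):=P_K(\beta-sw),\qquad h(s):=\langle w,u(s)\rangle,\qquad s\in\mathbb R .$$

For $A=A(u(s))$, every direction in $V_A$ is feasible at $u(s)$, so that $u(s)=P_{V_A}(\beta-sw)$. On an interval where $A(u(s))=A$ is constant, we therefore have

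$$h'(s)=-\|P_{V_A}w\|^2. \tag{1}$$

For small $\varepsilon>0$ we define data $b$ and a data term $\Phi_\varepsilon$ by

$$
\begin{array}{llll}
\text{Gaussian:}& x^\circ:=\varepsilon^{-1}W,& b:=x^\circ+w+\varepsilon\beta,&\Phi_\varepsilon:=\frac12\|\cdot-b\|^2,\\[2pt]
\text{Poisson:}& x^\circ_i:=\varepsilon^{-1}W_i+\varepsilon^{-2},& b_i:=x_i^\circ\big(1+\varepsilon^2(w_i+\varepsilon\beta_i)\big),&\Phi_\varepsilon:=\varepsilon^{-2}I(b,\cdot).
\end{array}\tag{2}
$$

The factor $\varepsilon^{-2}$ in front of $I$ only rescales λ. In both cases $\Phi_\varepsilon'(x^\circ)=-w-\varepsilon\beta$, and the Hessian $\Phi_\varepsilon''$ differs from the identity by $O(\varepsilon)$ on the unit ball around $x^\circ$. We write the minimizer of $\Phi_\varepsilon+(1+\varepsilon s)J$ as

$$x=x^\circ+\varepsilon u_\varepsilon(s),\qquad\text{and set}\qquad h_\varepsilon(s):=\varepsilon^{-1}\big(J(x)-J(x^\circ)\big).$$

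If $J=TV$ and $W$ is not constant, then $h_\varepsilon$ is a piece of $f$, up to increasing affine changes of both axes.

Uniform convergence of $h_\varepsilon$ would not be enough to produce kinks. We also need that its slopes stay close to a finite set.

**Lemma 3.1.** *Fix a template, an image β and a compact interval $S$. Then $u_\varepsilon$ is well defined on $S$ for small ε, and the following holds.*

i) *As $\varepsilon\to0$, we have $u_\varepsilon\to u$ and $h_\varepsilon\to h$ uniformly on $S$. For each hinge, $\nabla_cu_\varepsilon(s)\in\mathbb R_+p_c$, where $p_c\to q_c$ uniformly on $S$.*

ii) *Assume that $u(s)$ is regular for all $s\in S$. Let $\delta>0$ and*

$$\mathcal M:=\{\|P_{V_A}w\|^2: A\subseteq A(u(s)),\ s\in S\}.$$

*For small ε, the interval $S$ splits into finitely many closed intervals on which $h_\varepsilon$ is $C^1$ and $\operatorname{dist}(-h_\varepsilon',\mathcal M)\le\delta$.*

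*Proof.* All estimates below are uniform in $s\in S$.

1. The objective has the subgradient $\varepsilon(sw-\beta)$ at $x^\circ$. It is convex, and strongly convex with modulus $\frac12$ on the unit ball around $x^\circ$. Hence it has a unique minimizer $x$, and $u_\varepsilon$ is bounded and continuous in $s$. Choose $p_c\in\partial|\cdot|(\nabla_cx)$ with

$$\Phi_\varepsilon'(x)+(1+\varepsilon s)(a+\nabla^*p)=0. \tag{3}$$

Expanding at $x^\circ$ and dividing by ε gives

$$u_\varepsilon-\beta+s(a+\nabla^*p)+\varepsilon^{-1}\nabla^*(p-q)=O(\varepsilon). \tag{4}$$

In particular, $\nabla^*(p-q)=O(\varepsilon)$ and $a+\nabla^*p\to w$.

2. On steep cells $\nabla_cx=\varepsilon^{-1}\nabla_cW+O(\varepsilon)$, so that $p_c-q_c=O(\varepsilon^2)$. Pairing $\nabla^*(p-q)$ with $\bar u$ yields

$$\sum_{c\in\mathcal H}|\nabla_c\bar u|\,\big(1-\langle p_c,q_c\rangle\big)\to0 .$$

Since $|p_c|\le1$, it follows that $p_c\to q_c$ on hinges.

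Let $p^r$ be the restriction of $p$ to the rigid cells. By the above, $\nabla^*p^r\to0$. Among the fields supported on rigid cells with the same image under $\nabla^*$, let $\tilde p$ have minimal norm. Then $\tilde p\to0$ and

$$\sum_{c\text{ rigid}}|\nabla_cx|=\langle p^r,\nabla x\rangle=\langle\tilde p,\nabla x\rangle\le o(1)\sum_{c\text{ rigid}}|\nabla_cx| .$$

Thus $u_\varepsilon\in\mathcal B$ for small ε, and all accumulation points of $u_\varepsilon$ lie in $K$.

3. Let $v\in K$. On flat cells we have $q_c\in\partial|\cdot|(\nabla_cv)$ and $p_c\in\partial|\cdot|(\nabla_cu_\varepsilon)$. Hence $\langle p_c-q_c,\nabla_c(u_\varepsilon-v)\rangle\ge0$ by monotonicity. On steep cells this expression is $O(\varepsilon^2)$. Pairing (4) with $v-u_\varepsilon$, we obtain

$$\langle u_\varepsilon-\beta+sw,\ v-u_\varepsilon\rangle\ge-O(\varepsilon).$$

In the limit this is the variational inequality of the projection onto $K$. So $u_\varepsilon(s_\varepsilon)\to u(s)$ whenever $s_\varepsilon\to s$, which is uniform convergence. Moreover,

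$$h_\varepsilon=\langle a,u_\varepsilon\rangle+\sum_{c\text{ steep}}\langle q_c,\nabla_cu_\varepsilon\rangle+\sum_{c\in\mathcal H}\langle p_c,\nabla_cu_\varepsilon\rangle+O(\varepsilon^2)\to h .$$

This proves i).

4. For fixed ε, the map $u_\varepsilon$ is semialgebraic by (3). Outside of finitely many $s$, it is therefore analytic, and the set $A$ of hinges with $\nabla_cu_\varepsilon=0$ is locally constant. At such a point put $z:=u_\varepsilon'(s)$. Let $\mathcal O$ consist of the steep cells and the hinges outside of $A$. Pair (3) with a vector $v\in\mathcal B$ whose gradient vanishes on $A$, and differentiate in $s$. This gives

$$\langle\Phi_\varepsilon''(x)z,v\rangle+\langle a+\nabla^*p,v\rangle+(1+\varepsilon s)\sum_{c\in\mathcal O}\frac{\langle p_c^\perp,\nabla_cz\rangle\langle p_c^\perp,\nabla_cv\rangle}{|\nabla_cx|}=0. \tag{5}$$

We also have $h_\varepsilon'=\langle a+\nabla^*p,z\rangle$. The choice $v=z$ is admissible in (5). It shows that $z$ is bounded and that

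$$\langle p_c^\perp,\nabla_cz\rangle^2=O(|\nabla_cx|)=O(\varepsilon),\qquad c\in\mathcal H\setminus A. \tag{6}$$

5. Take any sequence of such points with $\varepsilon\to0$. Passing to a subsequence, we may assume that $A$ is fixed, $s\to s_0$ and $z\to z_0$. Then $A\subseteq A(u(s_0))$, and $z_0\in V_A$ by (6).

By regularity, the equations which define $V_A$ within $\mathcal B$ are independent. Hence every $v\in V_A$ is a limit of vectors $v_\varepsilon\in\mathcal B$ which solve the same equations with $p_c^\perp$ in place of $q_c^\perp$ for $c\in\mathcal H\setminus A$. Insert $v_\varepsilon$ into (5). The hinge terms vanish and the steep terms are $O(\varepsilon)$. We get $\langle z_0+w,v\rangle=0$, so that $z_0=-P_{V_A}w$ and $h_\varepsilon'\to-\|P_{V_A}w\|^2$.

This proves the distance bound in ii) outside of the finitely many exceptional points. At these points the bounded semialgebraic function $h_\varepsilon'$ has one-sided limits, which completes the proof. □

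## 4 Curves with Exponentially Many Kinks

### 4.1 Images with Two Rows

A second row is enough to pass from linearly many to exponentially many kinks.

**Theorem 4.1.** *For every $N\ge4$ and each of the two data terms, there is a $2\times N$ image for which $g$ fails to be differentiable at $2^{N-3}-1$ or more points.*

*Proof.* Let $k:=N-3$ and number the columns by $-1,0,\dots,k+1$. We denote the entries of the upper row by $\xi_j$ and those of the lower row by $\eta_j$.

1. Let $\mathcal C$ be the set of cells with corner in the upper row, and put

$$J(x):=\eta_{k+1}-\eta_{-1}+\sum_{c\in\mathcal C}|\nabla_cx| .$$

Then $J\le TV$, with equality if the lower row is nondecreasing. The numbers $\rho_\pm:=(5\pm\sqrt7)/8$ lie in $(0,1)$ and satisfy $\rho_+^2+\rho_-^2=1$ and $\rho_++\rho_-=\frac54$. We take

$$W:=\begin{pmatrix}-1&0&\cdots&0&0&\rho_+\\-1&0&\cdots&0&\rho_-&1\end{pmatrix}.$$

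The flat cells are those in the columns $0,\dots,k-1$. We make all of them hinges with $q_c:=(\frac45,\frac35)$. Then

$$K=\big\{\xi_0\le\xi_1\le\dots\le\xi_k,\quad \eta_j=\tfrac14(\xi_j+3\xi_{j+1})\ \text{ for }0\le j<k\big\}.$$

The five remaining pixels are unconstrained. All hinges can be open simultaneously. Every point of $K$ is regular, since the $2k$ differences $\xi_{j+1}-\xi_j$ and $\eta_j-\xi_j$ are independent. Up to a linear form in the five unconstrained pixels, we have on $K$

$$\langle w,u\rangle=\xi_0+\tfrac54(\xi_k-\xi_0)-(\rho_++\rho_-)\xi_k=-\tfrac14\xi_0 .$$

2. Let β have the entry $\beta_j$ at the position of $\eta_j$, $0\le j<k$, and zeros elsewhere. Define $E_k(t):=\frac12t^2$ and

$$E_j(t):=\tfrac12t^2+\min_{y\ge t}\Big\{\tfrac12\big(\tfrac{t+3y}4-\beta_j\big)^2+E_{j+1}(y)\Big\},\qquad j=k-1,\dots,0 .$$

Then $\xi_0(s)$ minimizes $E_0(t)-\frac s4t$. We choose the $\beta_j$ by backward induction so that $E_j'$ is continuous and piecewise linear, with slopes at least one and exactly $2^{k-j}-1$ kinks.

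Suppose that this holds for $j+1$. The unconstrained minimizer $y=\psi(t)$ is determined by

$$t=4\beta_j-3y-\tfrac{16}3E_{j+1}'(y).$$

So ψ is a decreasing, piecewise linear bijection of $\mathbb R$. Pick $t_j$ to the left of all kinks of $E_{j+1}'$ and set $\beta_j:=t_j+\frac43E_{j+1}'(t_j)$. Then $\psi(t_j)=t_j$. The constrained minimizer is $\max\{t,\psi(t)\}$, which gives

$$E_j'(t)=\begin{cases}2t-\beta_j+E_{j+1}'(t)&\text{for }t\ge t_j,\\ t-\frac13E_{j+1}'(\psi(t))&\text{for }t\le t_j.\end{cases}$$

The two expressions agree at $t_j$. A slope σ of $E_{j+1}'$ becomes $2+\sigma$ on the first branch and $1+\frac{\sigma}{9+16\sigma}$ on the second. Both are strictly increasing in σ, and on each branch the argument of $E_{j+1}'$ runs through $[t_j,\infty)$. Hence every old kink appears twice. There is a new kink at $t_j$, because the slope exceeds two on the right and is below two on the left. This completes the induction.

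Since $E_0'(\xi_0(s))=s/4$ and $h(s)+\frac14\xi_0(s)$ is affine, $h$ is piecewise linear with $2^k-1$ kinks.

3. Let $S$ contain all these kinks in its interior, and let $b$ be given by (2). For small ε, Lemma 3.1 i) shows that the minimizer $x$ satisfies $\xi_j\le\eta_j\le\xi_{j+1}$ for $0\le j<k$. Together with the form of $W$, this implies that the lower row of $x$ is nondecreasing. Thus $J(x)=TV(x)$, and $x$ also minimizes $\Phi_\varepsilon+(1+\varepsilon s)TV$. So $h_\varepsilon$ is a rescaled piece of $f$.

Choose δ smaller than a quarter of the least distance between two elements of $\mathcal M$, and surround the kinks of $h$ by disjoint intervals. Suppose that $h_\varepsilon$ is $C^1$ on one of them for arbitrarily small ε. By Lemma 3.1 ii), $-h_\varepsilon'$ then stays within δ of a single element of $\mathcal M$. This contradicts $h_\varepsilon\to h$, since $-h'$ takes two different values from $\mathcal M$ on the interval by (1).

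For small ε, each interval therefore contains a point where $f$ has two different finite one-sided derivatives. At the corresponding τ, the function $g$ is not differentiable. □

### 4.2 Square Images

Theorem 4.1 gives no lower bound on the size of the kinks. To obtain large ones, we construct an image in which a large region starts and stops moving exponentially often as λ grows.

From now on $J=TV$. Two pixels are linked if they lie in a common rigid cell, and the connected components are called *blocks*. Thus $\mathcal B$ consists of the images which take a single value $u(Q)$ on each block $Q$. The *force* on $Q$ is $F(Q):=\sum_{i\in Q}w_i$.

A *lever* $(Q_1,Q_2,Q_3)$ is a hinge with one pixel in each of these three blocks, whose vector $q_c$ is the normalized gradient of the values $0,1,2$ placed on these pixels in this order. For $u\in\mathcal B$, the condition $\nabla_cu\in\mathbb R_+q_c$ then means

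$$u(Q_2)=\tfrac12\big(u(Q_1)+u(Q_3)\big),\qquad u(Q_1)\le u(Q_3).$$

The lever is closed if equality holds in the second relation. We use distinct *main blocks* $G$, $L_0,\dots,L_{3k}$, $U_0,\dots,U_k$, $Z_1,\dots,Z_k$, $Z_1',\dots,Z_k'$ and the levers

$$(G,L_i,L_{i-1}),\ \ 1\le i\le3k,\qquad (U_j,Z_j,U_{j-1}),\ (Z_j,Z_j',L_{2k+j}),\ \ 1\le j\le k. \tag{7}$$

The last two levers form *stage* $j$. The following lemma is proved in the appendix.

**Lemma 4.2.** *There are absolute constants $D_0\ge10$ and $C_1\ge1$ with the following property. For integers $D,N$ with $D_0\le D\le\sqrt N$ and $k:=\lfloor N^2/D^2\rfloor$, there is a template on the $N\times N$ grid whose hinges are exactly the levers (7) and which satisfies:*

i) *$F(G)=\gamma$ and $F(U_0)=-\gamma$ with $\gamma\ge N^2/(C_1D)$, and $F=0$ on the other main blocks.*

ii) *The main blocks contain $n_0\le C_1N^2/D$ pixels in total.*

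iii) *The sum $m_0:=\sum F(Q)^2/|Q|$ over all other blocks satisfies $0<m_0\le C_1N^2/D^2$.*

Next we solve the limit problem of this template.

**Lemma 4.3.** *For the template of Lemma 4.2, put $m_1:=\gamma^2/n_0$ and $\nu:=\lfloor2^k/3\rfloor$. There are an image β and a compact interval $S$ such that:*

i) *$u(s)$ is regular for all $s\in S$.*

ii) *$\mathcal M\subseteq[m_0,m_0+1]\cup[m_0+m_1,\infty)$.*

iii) *$S$ contains $2\nu+1$ successive intervals of positive length on which, alternately, $-h'\ge m_0+m_1$ and $-h'\le m_0+1$.*

*Proof.* We use $k\ge N\ge100$ throughout.

1. We have the orthogonal decomposition $V_\emptyset=X_1\oplus X_2$, where $X_1$ is supported on the main blocks and $X_2$ on the other blocks. The levers do not constrain $X_2$, and $\|P_{X_2}w\|^2=m_0$. So it suffices to work in $X_1$, and we write $u(s)$ for the component in this space. Coordinates on $X_1$ are

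$$\sigma:=u(G),\qquad \ell:=u(L_{2k})-\sigma,\qquad y_j:=u(U_j)-\sigma,\quad 0\le j\le k .$$

Indeed, the midpoint equations are independent and determine the remaining values, in particular $u(L_i)=\sigma+2^{2k-i}\ell$. Let $e_\sigma,e_\ell,e_0,\dots,e_k$ be the corresponding basis. The entries of $\sum y_je_j$ are bounded by $\max|y_j|$, and $u(L_0)-u(G)=4^k\ell$. Hence

$$\Big\|\sum_j y_je_j\Big\|\le\sqrt{n_0}\,\max_j|y_j|\le k\max_j|y_j|,\qquad \|u\|\ge\tfrac12\,4^k|\ell| . \tag{8}$$

On $X_1$ we have $\langle w,u\rangle=-\gamma y_0$, and $K\cap X_1$ is given by

$$\ell\ge0,\qquad y_j\le\varphi_j(y_{j-1}):=\min\{y_{j-1},\ 2^{1-j}\ell-y_{j-1}\},\quad 1\le j\le k .$$

The two terms in the minimum correspond to the two levers of stage $j$.

Let $\pi_j:=2^{3k-j}$ for $1\le j\le k$, so that

$$\pi_j-\sum_{i>j}\pi_i=4^k,\qquad\sum_j\pi_j<8^k. \tag{9}$$

Define $\beta\in X_1$ by $\langle\beta,u\rangle=\langle2e_\ell,u\rangle+\sum_{j\ge1}\pi_jy_j$. Then $u(s)$ minimizes $\Psi(u)-s\gamma y_0$ over $K\cap X_1$, where

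$$\Psi(u):=\tfrac12\|u-2e_\ell\|^2-\sum_{j\ge1}\pi_jy_j .$$

The minimum of Ψ under the additional constraint $y_0=t$ is a finite convex function of $t\in\mathbb R$. Therefore the continuous, nondecreasing function $y_0(s)$ takes every real value. We choose $S$ such that $y_0$ runs from $0$ to $1$.

2. Let $s\in S$. Compare $u=u(s)$ with the point which has the same $y_0$ and satisfies $\sigma=0$, $\ell=2$ and $y_j=\varphi_j(y_{j-1})$. Its coordinates $y_j$ lie in $[0,1]$, so its Ψ-value is at most $k^2/2$. Since $u$ satisfies $y_j\le y_0\le1$, we obtain from (8) and (9)

$$\|u-2e_\ell\|\le\sqrt{k^2+2\cdot8^k}\le3^k,\qquad|\ell-2|\le2\,(3/4)^k<1. \tag{10}$$

We claim that all slacks $\delta_j:=\varphi_j(y_{j-1})-y_j\ge0$ of $u$ vanish. Let $\hat u$ have the same $\sigma,\ell,y_0$ as $u$ and no slack. The maps $\varphi_j$ are 1-Lipschitz, so

$$|\hat y_j-y_j|\le\sum_{i\le j}\delta_i,\qquad \hat y_j-y_j\ge\delta_j-\sum_{i<j}\delta_i .$$

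By (8)–(10), the derivative of Ψ at $u$ in the feasible direction $\hat u-u$ is at most $(k3^k-4^k)\sum_j\delta_j$. It cannot be negative, and the claim follows.

With $\theta:=y_0/\ell$ we thus have

$$y_j=\ell\,\operatorname{dist}(\theta,2^{1-j}\mathbb Z),\qquad 1\le j\le k. \tag{11}$$

On $S$, the function θ is continuous with values in $[0,1)$. It starts at $0$ and ends above $\frac13$. Each stage has a closed lever, and both levers of stage $j$ are closed exactly if θ is an odd multiple of $2^{-j}$. The latter happens for at most one $j$. The levers $(G,L_i,L_{i-1})$ are open since $\ell>0$.

3. On $\{\ell=0\}$, the closed levers give the functionals $y_j\pm y_{j-1}$, up to nonzero factors. There is one for each stage, except for at most one stage with both signs. Consider a vanishing linear combination. Inspecting $y_0,y_1,\dots$ and $y_k,y_{k-1},\dots$ in turn shows that all coefficients outside of the double stage are zero. The remaining two functionals are independent. This proves i).

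4. Let $A\subseteq A(u(s))$. Then $\|P_{V_A}w\|^2=m_0+m_A$, where

$$m_A:=\gamma^2\max\{y_0^2:\ v\in V_A\cap X_1,\ \|v\|\le1\}$$

and $y_0$ now denotes the coordinate of $v$. Let $j$ be the first stage in which $A$ does not contain exactly one lever. Put $j:=k+1$ if there is none.

Suppose that $j=k+1$ or that $A$ contains no lever of stage $j$. Then $V_A$ contains a vector with $\sigma=\ell=0$, $y_i=\pm1$ for $i<j$ and $y_i=0$ for $i\ge j$. By (8), we get $m_A\ge m_1$.

Suppose that $A$ contains both levers of stage $j$. Then the equations of the first $j$ stages force $y_0$ to be a fixed multiple of ℓ on $V_A\cap X_1$. The factor is $\theta(s)\in[0,1)$, because $u(s)\in V_A$. Since $|w_i|\le4$, we have $\gamma\le4k^2$. By (8), we get $m_A\le4\gamma^216^{-k}\le1$. This proves ii).

By (1), we also see that $-h'\ge m_0+m_1$ wherever $\theta\notin2^{-k}\mathbb Z$. Likewise, $-h'\le m_0+1$ on every interval where θ equals a positive multiple of $2^{-k}$.

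5. It remains to show that θ rests for a positive time at each of the ν values $\theta_0\in2^{-k}\mathbb Z\cap(0,\frac13]$. Let $\theta_0$ be an odd multiple of $2^{-j}$ and put

$$s_+:=\inf\{s\in S:\theta(s)>\theta_0\},\qquad s_-:=\sup\{s\in S: s<s_+,\ \theta(s)<\theta_0\}.$$

Then $\theta=\theta_0$ on $[s_-,s_+]$.

If $\theta(s)\notin2^{-k}\mathbb Z$, let $\omega_i=\pm1$ be the derivative of $y_i$ with respect to $y_0$ in (11), with $\omega_0=1$. Both directions $\pm\sum\omega_ie_i$ are feasible at $u(s)$, so that

$$\gamma s=\Big\langle u-2e_\ell,\sum_{i\ge0}\omega_ie_i\Big\rangle-\sum_{i\ge1}\pi_i\omega_i .$$

The first term has modulus at most $k3^k$. When θ crosses $\theta_0$ upwards, the signs $\omega_i$ with $i<j$ are unchanged and $\omega_j$ changes from $1$ to $-1$. By (9), the term $-\sum\pi_i\omega_i$ increases by at least $2\cdot4^k$. Approaching $s_-$ through points with $\theta<\theta_0$ and $s_+$ through points with $\theta>\theta_0$, we obtain

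$$\gamma(s_+-s_-)\ge2\cdot4^k-2k3^k>0 .$$

These ν intervals are disjoint. Before, between and after them, the continuous function θ takes values outside of $2^{-k}\mathbb Z$. This proves iii). □

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that the following holds for $2\le R\le c_0\sqrt N$ and each of the two data terms. There is an $N\times N$ image whose curve $g$ has at least $2^{c_0N^2/R^2}$ convex $R$-kinks and at least $2^{c_0N^2/R^2}$ concave $R$-kinks.*

*Proof.* Let $D:=\lceil\max\{D_0,3C_1^4R\}\rceil$. If $c_0$ is small enough, then $D\le\sqrt N$, and Lemma 4.2 gives

$$m_1\ge\frac{N^2}{C_1^3D}\ge R\,\frac{3C_1N^2}{D^2}\ge R\,(m_0+2). \tag{12}$$

Take β and $S$ from Lemma 4.3, and define $b$ by (2). We apply Lemma 3.1 with $\delta:=\min\{1,m_0/2\}$. For small ε, all one-sided values of $-h_\varepsilon'$ lie in one of the disjoint ranges

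$$[m_0/2,\ m_0+2]\qquad\text{and}\qquad[m_1,\infty).$$

On each interval from Lemma 4.3 iii), the mean slope of $h_\varepsilon$ converges to that of $h$. So, for small ε, the piecewise continuous function $-h_\varepsilon'$ visits the upper and the lower range alternately on these intervals. It must jump at least ν times in each direction. By (12), every downward jump gives a convex $R$-kink and every upward jump a concave one. Finally, $\nu\ge2^{k/2}$ with $k=\lfloor N^2/D^2\rfloor$ and $D=O(R)$. □

Combining Theorems 2.1, 4.1 and 4.4 yields the exact order of growth.

**Corollary 4.5.** *For both data terms, the largest possible number of points where $g$ is not differentiable is $2^{\Theta(N)}$ for $2\times N$ images and $2^{\Theta(N^2)}$ for $N\times N$ images, as $N\to\infty$. For square images the order is the same if only the $R$-kinks are counted, for any fixed $R\ge2$.*

**Remark 4.6.** i) Pairing the optimality condition with $x_\lambda$ gives $\lambda f(\lambda)=-\langle\Phi'(x_\lambda),x_\lambda\rangle$. Hence the solution path $\lambda\mapsto x_\lambda$ is not differentiable at any of our kinks. In particular, it can consist of $2^{\Omega(n)}$ smooth pieces.

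ii) In the Gaussian case with fixed $R$, the jumps of $f'$ in Theorem 4.4 have size at least $m_1/2=\Omega(n)$. This is the largest possible order, since $f$ is Lipschitz with constant $8n$. Indeed, let $\lambda<\mu$ and $v:=(b-x_\lambda)/\lambda\in\partial TV(x_\lambda)$. Then $\|v\|^2\le8n$, and monotonicity of $\partial TV$ gives $\|x_\lambda-x_\mu\|\le(\mu-\lambda)\|v\|$. Thus

$$f(\lambda)-f(\mu)\le\langle v,x_\lambda-x_\mu\rangle\le8n(\mu-\lambda).$$

## 5 Conclusions

For isotropic total variation denoising, continuity of the τ-λ curve can be improved to piecewise analyticity. The number of pieces, however, can be as large as real algebraic geometry allows, up to the constant in the exponent. On square grids this remains true if one counts only the kinks which change the slope by a prescribed factor, in either direction.

These are worst-case statements. Our kinks lie in a very short range of λ, the gray values need high precision, and the Poisson examples have high counts. We do not know whether exponentially many kinks can occur with a bounded number of gray levels, nor whether the dependence on $R$ in Theorem 4.4 is optimal.

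## A Appendix: Layout of the Template

*Proof of Lemma 4.2.* 1. *Tiles.* Divide the grid into tiles of $T\times T$ pixels. Here $T$ is an absolute constant, a multiple of ten, which is fixed in step 4. Left-over pixels get the value $W=1$. There are three kinds of tiles.

- On an *empty* tile, $W=1$.
- On a *solid* tile, $W=0$, except for the holes introduced below.
- A *joint* has solid tiles to its left, above it and to its right.

In a joint we use local coordinates $1,\dots,T$ and put $t:=T/2$. We set $W=1$ except on three *arms*, where $W=0$. The arms are the unions of the cells

$$(t,j),\ 0\le j<t;\qquad (i,t+1),\ 0\le i<t;\qquad (t+1,j),\ t\le j\le T .$$

They are disjoint and reach into the three solid neighbors. The cell $(t,t)$ has one pixel in each arm. It is the only flat cell meeting two arms, because $W=1$ at $(t-1,t)$, $(t,t+2)$ and $(t+2,t-1)$. These central cells are our hinges. By the choice of $q_c$, any assignment of the roles $Q_1,Q_2,Q_3$ to the arms is possible.

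An edge-connected component of solid tiles, together with the attached arms, forms one block. The only exceptions are lower right corner pixels of tiles which lie in no flat cell, and these are blocks of their own. Diagonal contact does not link two components, since the corner of a cell is edge-adjacent to its other two pixels.

2. *Drawing.* Arrange the system (7) in three parallel lanes.

- The first lane is $G$.
- The second lane consists of $L_0,\dots,L_{3k}$, separated by the joints $(G,L_i,L_{i-1})$. Each of these joints has a branch to the first lane.
- The third lane consists of $U_0,\dots,U_k$, separated by the joints $(U_j,Z_j,U_{j-1})$. The branch $Z_j$ leads to the joint $(Z_j,Z_j',L_{2k+j})$, which lies between the second and the third lane. The block $Z_j'$ is a dead end.

This diagram has no crossings. It is a chain of $3k$ sections of two fixed types, one section for each $i$. Each type can be drawn in a square with a bounded number of tiles, with the lanes entering through the middle of one side and leaving through the middle of any other side. We line up these squares in serpentine order in the lower half of the image. They occupy $O(N^2/D^2)$ pixels, and so they fit if $D_0$ is large.

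In the upper half we place two congruent squares of solid tiles with side length between $N/8$ and $N/4$. We connect one to the beginning of $G$ and the other to the beginning of $U_0$ by separate paths of $O(N)$ solid tiles. Everything is kept one tile away from the image border, and all other tiles are empty.

The *core* of each of the two large squares is what remains after removing its outer layer of tiles. Solid tiles outside of the cores are called *ordinary*. Since $k\ge N$, there are $O(k)$ ordinary tiles and joints. In the coordinates of Lemma 4.3, the choice $\ell=1$, $y_j=-j$ opens all levers, as required of a template.

3. *Large holes.* In both cores we place the same maximal square array of $r$ holes of size $D\times D$. Neighboring holes are separated by walls three pixels wide, and a margin of at least three pixels is left at the border of the core. Then $r$ is of order $N^2/D^2$. We put $W=1$ in the holes of $U_0$ and $W=-1$ in those of $G$.

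The walls and margins remain part of the surrounding block. They contain $O(rD+ND)=O(N^2/D)$ pixels. Together with step 2 this proves ii).

Forces can be computed from

$$F(Q)=\sum_c\langle q_c,\nabla_c1_Q\rangle, \tag{13}$$

where $1_Q$ is the characteristic function of $Q$. The characteristic function of a large hole has total variation $4D-2+\sqrt2$. So the large holes contribute $-\gamma$ to $F(U_0)$ and $\gamma$ to $F(G)$, where

$$\gamma:=r\,(4D-2+\sqrt2)$$

is of order $N^2/D$.

4. *Small holes.* In every ordinary tile we place an even number, at least $T^2/50$, of small holes. Each consists of two pixels $(i,j),(i,j+1)$, where $i$ and $j$ are multiples of five between $5$ and $T-5$. Half of them get the values $(1,1+\rho)$ and the other half the values $-(1,1+\rho)$, with an individual parameter $\rho\ge0$ for each hole. The rest of the tile stays linked.

The five cells which meet such a hole are steep. Their contribution to (13) is

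$$\mp\Big(3+\sqrt2+\frac1{\sqrt{1+\rho^2}}\Big).$$

A pair of holes with opposite signs can therefore contribute any number in $(-1,1)$. An ordinary tile can contribute any number of modulus less than $T^2/100$.

For a main block $Q$, the remaining terms of (13) come from cells at the borders of its ordinary tiles and along the attached arms. There are $O(T)$ of them per ordinary tile. Each has modulus at most $\sqrt2$ and does not depend on the parameters ρ. We fix $T$ so large that the small holes can cancel these terms exactly. This proves i).

5. *The other blocks.* A large hole consists of two blocks: its lower right corner pixel, and a block of $D^2-1$ pixels with force $O(D)$. So it contributes $O(1)$ to $m_0$. This contribution is positive, because the total force on the hole is not zero.

For the remaining blocks which are not main blocks, we use $F(Q)^2/|Q|\le\sum_{i\in Q}w_i^2$ and $|w_i|\le4$. On these blocks, $w$ vanishes except at the $O(k)$ pixels in or next to ordinary tiles and joints. Hence $0<m_0=O(r+k)=O(N^2/D^2)$, which proves iii). □
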